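# The Optimal Margin-Based Rate for Learning Regular Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kontorovich and Nadler (2009) showed that kernels built from random automata learn every regular language under every distribution, at a rate given by the inverse squared margin. They did not determine this rate, and their guarantee starts only when the sample size is of the order of its square. We bring their theorem to essentially optimal form.

For a fixed alphabet of $k\ge2$ letters, put $\Lambda_n=\beta^n n^{(k-1)n}$, where $\beta<e$ is an explicit constant. We give a single kernel under which every $n$-state language has rate $O(n^4\Lambda_n)$, and a nearly quadratic-time learner that attains this rate with no condition on the sample size. For almost all languages, the new rate is exponentially smaller than the original one.

Our main contribution is the converse. Under *any* kernel, efficiently computable or not, almost all $n$-state languages have rate at least $\Lambda_n\exp(-n^{1-\kappa})$ for a constant $\kappa>0$. This holds unconditionally, already on strings of nearly linear length, and answers the question of Kontorovich and Nadler about the margins of typical automata.

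**Keywords:** regular language, universal kernel, margin complexity, random automaton, random features

## 1. Introduction

We first recall what is known about the margins of regular languages, and then describe our results.

### 1.1 Background

Kontorovich and Nadler (2009) learn a concept by means of kernels that count the concepts of size at most $j$ containing two given instances. Let $n_0$ be the first level $j$ at which the target is separable, and let $R_0$ be its inverse squared margin at that level. Their main result (Theorem 15, specialized to regular languages in Theorem 19) is a polynomial-time learner whose error on $m$ examples is, with probability $1-\delta$,

$$O\left(\frac{R_0\log^2m+\log(m/\delta)}{m}\right).$$

It requires $m$ to exceed constant multiples of $R_0^2$ and of the number of concepts of size at most $n_0$. They show under a cryptographic assumption that these quantities cannot both be polynomial in the number of states, and they ask how the margin behaves for typical automata.

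Large families of nearly uncorrelated automata are the known obstacle to a good margin. Parities supply $2^{\Omega(n)}$ of them (Blum et al., 1994). Angluin et al. (2010) embed parities in random automata to obtain superpolynomial statistical query lower bounds. Giapitzakis et al. (2025) construct $n!$ nearly uncorrelated permutation semiautomata, using an alphabet of size $\Omega(n^3\log n)$. None of these results determines the rate over a fixed alphabet.

On the positive side, exhaustive search learns from $O(n\log n)$ examples at constant accuracy (Blumer et al., 1987), but takes time $n^{\Theta(n)}$. Kontorovich (2009) proposed random automata as weak learners for typical targets. The variance estimate there fixes the string distribution before the target is drawn, so it does not bound the margin. Recently, Cheng (2026) learned random binary automata in polynomial time from *uniform* strings, by a moment method.

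### 1.2 The Best Possible Hyperplanes

Let $\nu\in(0,1)$ solve $\nu=1-e^{-k\nu}$, and define

$$\beta=\frac1{(1-\nu)(e\nu)^{k-1}},\qquad \Lambda_n=\beta^n n^{(k-1)n}.$$

Theorem 3 shows that the best rate a kernel can achieve on $n$-state languages is

$$\Lambda_n\exp\big(\pm O(n^{1-\kappa})\big),$$

both in the worst case and for almost every language. For two letters, $\beta=2.272\ldots$, and for large $n$ the comparison is as follows.

| | Rate | Sample size at which the bound becomes nontrivial |
|---|---|---|
| Kontorovich and Nadler, almost all languages | $\ge(2.71n)^n$ | $\ge(7.38n^2)^n$ |
| This paper, all languages | $\le(2.28n)^n$ | $\le(2.28n)^n$ |
| Any kernel, almost all languages | $\ge(2.27n)^n$ | $\ge(2.27n)^n$ |

The gain in the rate comes from using features *larger* than the target. The right level is $n/\nu$, where the accessible part of a random automaton has about $n$ states. The learner itself combines known tools: random features (Balcan et al., 2006; Rahimi and Recht, 2007; see Sun et al., 2018, for fast rates), the perceptron (Novikoff, 1962), and the online-to-batch conversion of Littlestone (1989).

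Most of the work lies in the converse. To reach the constant $\beta$, we must make essentially all automata nearly orthogonal, although a typical automaton gradually forgets its input. We study the influence of the first letter on the label. In a typical automaton, this influence decays slowly. Its correlation with a second automaton of at most $n$ states decays much faster, unless the second automaton is almost a copy of the first. The proof rests on a switching argument, which shows that runs of a random automaton on a common word become exchangeable.

Cheng (2026) also studies runs on a common word, and proves sharper binary versions of our estimates for two runs (Lemma 6(b) and the survival bound in Lemma 8). We need arbitrarily many runs, and products with an arbitrary second automaton. We prove all of these estimates directly.

### 1.3 Outline of Paper

Section 2 fixes notation and quotes two enumeration results. Section 3 gives the learner for general concept classes. Section 4 states the main theorem and proves its upper bound. Sections 5 and 6 establish the required properties of random automata, from which Section 7 derives the lower bounds. Section 8 draws consequences for kernel algorithms, and Section 9 lists open questions.

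## 2. Preliminaries

We write $\chi_c(x)\in\{\pm1\}$ for the label of $x$ under the concept $c$. A kernel $K(x,y)=\langle\phi(x),\phi(y)\rangle$ is *normalized* if $K(x,x)\le1$ for all $x$. The *rate* of $c$ under such a kernel is its inverse squared margin,

$$R_K(c)=\min\{\|w\|^2:\ \chi_c(x)\langle w,\phi(x)\rangle\ge1\text{ for all }x\}\in[1,\infty].$$

Averaging the constraints over any distribution $P$ and applying Cauchy–Schwarz gives

$$R_K(c)\ge\|\mathbf E_P[\chi_c\phi]\|^{-2}.\tag{1}$$

Let $\mathcal C_j$ be the finite, nonempty set of concepts of size at most $j$, and let $\bar K_j(x,y)$ be the fraction of them containing both $x$ and $y$. Put $R_0(c)=R_{\bar K_{n_0}}(c)$, where $n_0$ is the first level at which this is finite. Up to a constant factor, $R_0$ is the rate in Theorem 19 of Kontorovich and Nadler.

The alphabet $\Sigma$ has a fixed size $k\ge2$ and contains distinct letters $a,b$. A *table* is a map $Q\times\Sigma\to Q$ together with an initial state. Elements of $Q\times\Sigma$ are *cells*, and $qx$ denotes the state reached from $q$ by the word $x$. Words act coordinatewise on tuples. A table is *accessible* if every state is reachable from the initial state.

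A DFA is a table with an accepting set. For regular languages, $\mathcal C_j$ consists of all DFAs on $\{1,\dots,i\}$ with initial state $1$, for $i\le j$. At least half of these have exactly $j$ states. The *size* of a language is the number of states of its minimal DFA. "Almost all" means all but a fraction tending to zero with the size.

Let $a_n$ be the number of accessible $n$-state tables up to isomorphism. We use two published facts.

- We have $a_n=\Theta(nS(kn,n))$, where $S$ denotes Stirling numbers of the second kind (Korshunov, 1978; Bassino and Nicaud, 2007). Since $S(kn,n)=\Theta(n^{-1/2}\Lambda_n)$ (Good, 1961), this gives $a_n=\Theta(\sqrt n\,\Lambda_n)$.
- Among the $2^na_n$ accessible $n$-state DFAs, the fraction that are minimal is bounded away from zero (Bassino et al., 2012). Hence a property of almost all accessible DFAs holds for almost all languages of size $n$.

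The accessible part of a uniformly random table on $j\ge n$ states is isomorphic to a given accessible $n$-state table with probability

$$p(j,n)=\frac{(j-1)!}{(j-n)!}\,j^{-kn}.$$

Indeed, one chooses the names of the $n-1$ noninitial states, and these names prescribe $kn$ cells. Throughout the paper, $N=\lceil n/\nu\rceil$. Stirling's formula and the identity $\ln(1-\nu)=-k\nu$ give

$$p(N,n)=\Theta\big(1/(n\Lambda_n)\big),\qquad a_n\,p(N,n)=\Theta(n^{-1/2}).\tag{2}$$

## 3. Learning Without a Sample-Size Threshold

As in the original framework, we assume that a uniform element of $\mathcal C_j$ can be drawn in time $T_{\rm SAM}(j)$, nondecreasing in $j$, and that membership of $x$ can be tested in time $O(|x|)$. We write $\ell_{\max}\ge1$ for a bound on the sizes of the sample points.

Define the normalized kernel

$$K_*=\sum_{j\ge1}\frac{\bar K_j}{j(j+1)},$$

and abbreviate $R_{K_*}$ to $R_*$. Let $\Pi$ be the law of the pair $\omega=(j,c')$, where the level $j$ has probability $1/(j(j+1))$ and $c'$ is uniform in $\mathcal C_j$. Then $K_*$ has the embedding $\phi(x)(\omega)=\mathbb 1_{\{x\in c'\}}$ into $L^2(\Pi)$. Rescaling a separator supported on one level shows that

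$$R_*(c)\le j(j+1)\,R_{\bar K_j}(c)\qquad\text{for every }j.\tag{3}$$

**Theorem 1** *There is a randomized algorithm with the following property. For every concept $c$, distribution $P$, sample size $m$ and $\delta\in(0,1)$, given $m$ independent labeled examples it outputs a classifier $\hat f$ such that, with probability at least $1-\delta$,*

$$P\{\hat f(x)\ne\chi_c(x)\}\le C\,\frac{R_*(c)+\ln(2/\delta)}m,$$

*where $C$ is an absolute constant. Its running time is $O\big(m\log(2m/\delta)\,(m\ell_{\max}+T_{\rm SAM}(m))\big)$.*

**Proof** Draw $T=\lceil C'm\ln(2m/\delta)\rceil$ independent features $\omega_i\sim\Pi$, for a large constant $C'$. A feature of level above $m$ is not generated and is treated as identically zero. Map $x$ to $T^{-1/2}(\phi(x)(\omega_i))_{i\le T}$, a vector of norm at most $1$. Run the perceptron once through the first half of the sample. Among the hypotheses it produces, return the one with the fewest errors on the second half. This takes the stated time.

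Write $R=R_*(c)$. We may assume $R\le m/64$, since otherwise the bound is trivial. Let $w$ attain $R$, and obtain $\tilde w$ by setting $w$ to zero where $|w|>8R$ or the level exceeds $m$. Then

$$\mathbf E|w-\tilde w|\le\frac{R}{8R}+\sqrt{\frac R{m+1}}\le\frac14 .$$

For fixed $x$, the variable $\chi_c(x)\tilde w(\omega)\phi(x)(\omega)$ therefore has mean at least $3/4$, second moment at most $R$, and absolute value at most $8R$. By Bernstein's inequality, its average over the $T$ features is below $1/2$ with probability $e^{-\Omega(T/R)}$. Likewise, $\tilde w^2$ lies in $[0,64R^2]$ and has mean at most $R$, so its average exceeds $2R$ with probability $e^{-\Omega(T/R)}$.

With probability at least $1-\delta/3$, the vector $T^{-1/2}(\tilde w(\omega_i))_{i\le T}$ thus has squared norm at most $2R$ and signed inner product at least $1/2$ with every sample point. On this event the perceptron makes at most $8R$ updates.

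Condition on the features. Let $\epsilon_i$ be the true error of the hypothesis held before example $i$, and let $I_i$ indicate a mistake on that example. Given the past, $\mathbf Ee^{-I_i}\le e^{-\epsilon_i/2}$. Hence $\exp\sum_i(\epsilon_i/2-I_i)$ has mean at most $1$. With probability at least $1-\delta/3$,

$$\sum_i\epsilon_i\le2\sum_iI_i+2\ln(3/\delta).$$

When both events hold, one of the at most $8R+1$ hypotheses has error $O((R+\ln(2/\delta))/m)$.

Finally, apply multiplicative Chernoff bounds to the second half of the sample. With probability at least $1-\delta/3$, the true and empirical errors of all these hypotheses agree up to a factor of $2$ and an additive $O(\ln((8R+1)/\delta)/m)$. The selected hypothesis then satisfies the bound. ■

**Remark 2** *By (3), $R_*\le n_0(n_0+1)R_0$. For DFAs, the original hypothesis $m\ge|\mathcal C_{n_0}|/2$ forces $n_0=O(\log m)$. Theorem 1 therefore recovers the original error bound, up to a constant, whenever that bound applies. It also competes with every level beyond $n_0$.*

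## 4. The Rate of a Regular Language

We can now state our main result.

**Theorem 3** *Fix $k\ge2$ and $0<\alpha\le1/10$. There is a $\kappa>0$ for which the following hold.*

*(a) Every regular language $L$ of size $n$ has $R_*(L)=O(n^4\Lambda_n)$. Without knowing $n$, the algorithm of Theorem 1 runs in time $O(\ell_{\max}m^2\log(2m/\delta))$ and, for every distribution and every $m$, achieves with probability at least $1-\delta$ an error of*

$$O\left(\frac{R_*(L)+\ln(2/\delta)}m\right)=O\left(\frac{n^4\Lambda_n+\ln(2/\delta)}m\right).$$

*(b) For every normalized kernel $K$, which may depend on $n$, almost all languages $L$ of size $n$ satisfy*

$$R_K(L)\ge\Lambda_n\exp(-n^{1-\kappa}).$$

*The exceptional fraction tends to zero uniformly in $K$. The bound holds even if separation is required only on strings of length at most $n^{1+\alpha}$.*

*(c) Almost all languages $L$ of size $n$ satisfy*

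$$R_0(L)\ge e^nn^{(k-1)n}\exp(-n^{1-\kappa}).$$

Parts (a) and (c) are exponentially far apart because $\beta<e$. To check this inequality, consider $g(y)=y\ln y-(y-1)\ln(y-1)-1-k\ln y$. Its derivative $-\ln(1-1/y)-k/y$ is positive on $(1,1/\nu)$, while $g(1)=-1$ and $g(1/\nu)=-\ln\beta$.

We prove (a) here. Parts (b) and (c) need some preparation and are proved in Section 7.

**Proof** [of Theorem 3(a)] Take an accessible $n$-state DFA for $L$, and let $y_q\in\{\pm1\}$ be the label of its state $q$. Fix $j\ge n$ and draw $B$ uniformly from $\mathcal C_j$. Let $E$ be the event that the accessible table of $B$ is isomorphic to that of the target. Then $\mathbf P(E)\ge p(j,n)/2$.

On $E$ the isomorphism is unique, and the labels $\xi_q\in\{\pm1\}$ that $B$ gives to the corresponding states are independent and unbiased. Define

$$w(B)=\frac{2\cdot\mathbb 1_E}{\mathbf P(E)}\sum_qy_q\xi_q.$$

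If $x$ leads the target to $q$, then on $E$ the indicator that $B$ accepts $x$ equals $(1+\xi_q)/2$. Consequently,

$$\mathbf E\big[w(B)\mathbb 1_{\{B\text{ accepts }x\}}\big]=\chi_L(x),\qquad \mathbf Ew^2=\frac{4n}{\mathbf P(E)}\le\frac{8n}{p(j,n)}.$$

The choice $j=n$ shows that $n_0\le n$. The choice $j=N$, together with (2) and (3), gives $R_*(L)=O(n^4\Lambda_n)$. Since $T_{\rm SAM}(j)=O(j)$ for DFAs (Kontorovich and Nadler, 2009, Lemma 18), Theorem 1 gives the remaining claims. ■

## 5. Runs of a Random Automaton Are Exchangeable

From now on $n$ is sufficiently large. In this section the table is uniformly random on $Q=\{1,\dots,N\}$. Put

$$s=\lceil\ln^2N\rceil,\qquad\tau=s^3.$$

Unless stated otherwise, $x$ and $y$ are independent uniform words of length $\tau$. The notation $\mathbf P_x$ refers to the word alone, with the table held fixed.

Suppose that we follow a bounded number of runs, each of length at most $\tau+1$, from prescribed start states on prescribed words. We reveal each cell when it is first used. A *collision* is a newly revealed cell whose value is a start state or a state already seen. In the explored graph, whose edges are the cells used,

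$$\#\text{collisions}=\#\text{edges}-\#\text{vertices}+\#\text{distinct start states}.$$

There are $O(\tau)$ reveals, and each is a collision with conditional probability $O(\tau/N)$. Thus, for fixed $j$,

$$\mathbf P\{\text{at least }j\text{ collisions}\}\le N^{-j+o(1)}.\tag{4}$$

**Lemma 4** *Fix integers $d\ge2$ and $h\ge1$. With probability $1-O(1/N)$, the following holds for all $p,z\in Q^d$ such that $z_1$ and $z_2$ each occur only once in $z$. If $z'=(z_2,z_1,z_3,\dots,z_d)$, then*

$$|\mathbf P_x\{px=z\}-\mathbf P_x\{px=z'\}|\le N^{-h}.$$

By permuting coordinates, the same conclusion applies to any two entries that each occur only once.

**Proof** Put $h'=2d+2h+1$ and $g=h'+2d$. Let $\mathcal E$ be the event that no nonempty set of at most $g$ states is closed under all letters. It fails with probability at most $\sum_{j=1}^g\binom Nj(j/N)^{kj}=O(1/N)$.

Fix $p,z$, and set $\xi(x)=\mathbb 1_{\{px=z\}}-\mathbb 1_{\{px=z'\}}$. By Markov's inequality and a union bound over $p,z$, it suffices to prove

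$$\mathbf E\big[\mathbb 1_{\mathcal E}(\mathbf E_x\xi(x))^2\big]=\mathbf E_{x,y}\mathbf E\big[\mathbb 1_{\mathcal E}\,\xi(x)\xi(y)\big]\le N^{-h'}.\tag{5}$$

*Generic words.* Call a partial table *thin* if it has at most $2gs$ states and, from each state, some word of length $g+1$ cannot be read. Call $(x,y)$ *generic* if:

- the factors of length $s$ at all the different positions of $x$ and of $y$ are distinct;
- no factor of $x$ of length $s^2$ can be read from any state of any thin partial table.

The first condition fails with probability at most $(2\tau)^2k^{-s}$. There are $e^{O(s\ln s)}$ thin partial tables. A random word of length $s^2$ can be read from a given state of a given one with probability at most $(1-k^{-g-1})^{\lfloor s^2/(g+1)\rfloor}$. Hence $(x,y)$ is generic except with probability $N^{-\omega(1)}$. Fix a generic pair.

*Cancellation.* Consider the $2d$ runs from $p_1,\dots,p_d$ on $x$ and on $y$. Call the runs from $p_1$ and $p_2$ on $x$ *marked*. A time $j\in\{1,\dots,\tau\}$ is *free* if the $j$th step of each marked run uses a cell that is used by no other step of any of the $2d$ runs. Let $\Omega$ be the set of tables in $\mathcal E$ with more than $kg$ free times.

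Given a table in $\Omega$, exchange the values of the two cells used by the marked runs at the first free time. The marked runs exchange their remaining trajectories, and all other runs are unchanged. The set of free times and the pair of cells just chosen are therefore unchanged as well.

The new table still lies in $\mathcal E$. Otherwise it has a closed set of at most $g$ states, and this set must contain the source of a modified cell. A marked run then stays in that set from the first free time onward. It uses more than $kg$ distinct cells there, which is impossible.

The exchange is thus an involution of $\Omega$. It negates $\xi(x)$ and preserves $\xi(y)$, so $\Omega$ contributes zero to (5).

*The remaining tables.* Suppose that the table is in $\mathcal E$, that $\xi(x)\ne0$, and that the $2d$ runs have at most $h'$ collisions. We show that the table is in $\Omega$. Together with (4), this will prove (5).

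Let $G$ be the explored graph. A *junction* is a start state or a vertex of in-degree at least two. There are at most $g$ junctions, and at most $2g$ edges enter them. At most $2d$ vertices have out-degree zero, so

$$\sum_v(\operatorname{outdeg}(v)-1)_+\le h'+2d=g.\tag{6}$$

Let $W$ consist of the vertices at directed distance less than $s$ from the set of junctions. By (6), every breadth-first layer has at most $2g$ vertices. Hence $|W|\le2gs$.

The partial table that $G$ induces on $W$ is thin. To see this, suppose that every word of length $g+1$ can be read in $G$ from $v$. All vertices within distance $g$ of $v$ then have out-degree $k\ge2$, so by (6) there are at most $g$ of them. Two consecutive balls around $v$ must coincide. This gives a closed set forbidden by $\mathcal E$.

Next, we claim that if a step of a marked run shares its cell with another step, then the source of that cell is in $W$. The other step cannot read the same position of $x$, since the two runs would then end together, contradicting $\xi(x)\ne0$. Trace both runs backward from the common source. At a vertex that is not a junction, both must have arrived along its unique incoming edge. If the source were outside $W$, we would obtain $s$ common edges. Their labels would be equal factors at different positions, contrary to genericity. This proves the claim.

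An edge entering $W$ from outside ends at a junction. By the claim, a marked run uses each such edge at most once. Each marked run therefore has at most $2g+1$ stays in $W$. By thinness and genericity, each stay lasts at most $s^2$ time instants. Using the claim again, at most $2(2g+1)s^2$ times are not free. As $\tau=s^3$, more than $kg$ times are free. ■

We need three more elementary properties. Let $0<\varepsilon\le1/100$ be a constant, to be fixed after Lemma 6, and let $r\ge4/\varepsilon$ be a fixed even integer. A word is *narrow* if every state has at most $N^\varepsilon$ preimages under it. A state $p$ is *sticky* if $\mathbf P_x\{px=p'x\}>3/4$ for some $p'\ne p$.

**Lemma 5** *There is a constant $C_1$, depending only on $k$, such that the following hold with probability at least $1-N^{-2/3}$.*

*(i) The conclusion of Lemma 4 holds for all $2\le d\le2r$, with $h=3r$.*

*(ii) A uniform word of length $\tau$ or $\tau+1$ is narrow with probability at least $1-N^{-r}$.*

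*(iii) At most $N^{3/4}$ states are sticky, and $\mathbf P_x\{1ax=1bx\}\le3/4$.*

*(iv) From every set of at least $N^{1-9\varepsilon}$ states, words of length at most $C_1\varepsilon\ln N$ reach at least $\nu N-C_1N^{1-3\varepsilon}$ states.*

**Proof** Part (i) is Lemma 4.

For (ii), sending $j$ distinct states to a single state requires at least $j-1$ collisions. By (4), the expected number of $j$-sets collapsed by a given word is at most $N^{1+o(1)}$. A word that is not narrow collapses at least $N^{\varepsilon j-o(1)}$ such sets. For a large fixed $j$, this has probability at most $N^{-r-1}$. Markov's inequality gives (ii) with probability $1-O(1/N)$.

For (iii), fix $p\ne p'$ and suppose that $px=p'x$ and $py=p'y$. The graph explored by these four runs is connected. If there is only one collision, its underlying undirected multigraph is a tree. The two runs on $x$, stopped where they merge, then form the tree path from $p$ to $p'$. Its first edge is labeled $x_1$. The same holds for $y$, so $x_1=y_1$.

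If $\mathbf P_x\{px=p'x\}>3/4$, the event $\{px=p'x,\ py=p'y,\ x_1\ne y_1\}$ has probability at least $9/16-1/2$ over $x,y$. This event needs two collisions. By (4), the expected number of sticky states is therefore at most $N^{o(1)}$. Also, $1ax=1bx$ needs a collision. Markov's inequality now gives (iii) with probability $1-N^{-3/4+o(1)}$.

For (iv), we first show that every set $S$ of size $j\in[N^{1-9\varepsilon},N/1000]$ satisfies $|S\cup S\Sigma|>3j/2$. With $w=\lfloor3j/2\rfloor$, the probability of a counterexample of size $j$ is at most

$$\binom Nw2^w(w/N)^{2j}\le(2e)^{3j/2}(3/2000)^{j/2}\le2^{-j}.$$

Outside an event of probability $N^{-\omega(1)}$, every set in (iv) thus reaches $N/1000$ states in $O(\varepsilon\ln N)$ steps.

Now fix a set of $\lceil N^{1-9\varepsilon}\rceil$ states and explore from it in breadth-first order. The revealed values form an initial segment of a sequence of $kN$ independent uniform states. By the bounded differences inequality, for all $j\le kN$ the first $j$ of these include at least $N(1-e^{-j/N})-N^{1-3\varepsilon}$ distinct states, except with probability $kN\exp(-2N^{1-6\varepsilon}/k)$. This survives a union bound over the starting sets.

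If $y_iN$ is the number of states reached within $i$ steps, we obtain

$$y_{i+1}\ge1-e^{-ky_i}-N^{-3\varepsilon}.$$

By concavity, there is a $\zeta\in(0,1)$, depending only on $k$, such that $1-e^{-ky}\ge y+\zeta(\nu-y)$ on $[1/1000,\nu]$. Once $y_i\ge1/1000$, it follows that

$$(\nu-y_{i+1})_+\le(1-\zeta)(\nu-y_i)_++N^{-3\varepsilon}.$$

A further $\lceil3\varepsilon\zeta^{-1}\ln N\rceil$ steps give (iv). ■

Call a table on $Q$ *good* if it satisfies (i)–(iv) and its accessible set $Q_0$ has exactly $n$ states. Call an accessible table good if it is isomorphic to the accessible part of a good table on $Q$. All accessible $n$-state tables are equally likely to arise as accessible parts. By (2), the fraction that are not good is

$$O(N^{-2/3}\sqrt n)=o(1).\tag{7}$$

This passage between the two models follows Carayol and Nicaud (2012).

For a good table, let $\pi$ be a stationary distribution, supported on $Q_0$, of the walk driven by uniform letters.

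**Lemma 6** *A good table has the following properties, with $C_2=1+C_1\ln k$.*

*(a) For every $p$, the law of $px$ is within $N^{-r}$ of $\pi$ in $\ell_1$. Both laws have all atoms at most $2N^{\varepsilon-1}$.*

*(b) For all $p_1,p_2$ and all $z_1\ne z_2$, we have $\mathbf P_x\{p_1x=z_1,\ p_2x=z_2\}\le5N^{2\varepsilon-2}$.*

*(c) At least $n-C_1N^{1-3\varepsilon}$ states have $\pi$-mass at least $N^{-1-C_2\varepsilon}$.*

*(d) If $\mu\in\mathbb R^Q$ has sum zero and $f_1,\dots,f_N:Q\to[-1,1]$, then*

$$\mathbf E_x\max_j\Big|\sum_p\mu(p)f_j(px)\Big|\le N^\varepsilon\|\mu\|_2.$$

**Proof** For (a), we have

$$\mathbf P\{px=z\}-\mathbf P\{p'x=z\}=\sum_{z'\ne z}\Big(\mathbf P\{(p,p')x=(z,z')\}-\mathbf P\{(p,p')x=(z',z)\}\Big).$$

By (i), this is at most $N^{1-3r}$ in absolute value. Averaging over $p'\sim\pi$ proves the first assertion. Averaging over uniform $p'$ and using (ii) bounds the atoms of $px$, and hence those of $\pi$.

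For (b), call the probability in question $\sigma$, and let $u$ be an independent uniform state. By (ii),

$$\mathbf P\{p_1x=z_1,\ p_2x=z_2,\ ux\notin\{z_1,z_2\}\}\ge(\sigma-N^{-r})/2.$$

Exchange the first and third endpoints using (i). By (ii) and (a), the left side is at most

$$\mathbf P\{ux=z_1,\ p_2x=z_2\}+N^{1-3r}\le N^{\varepsilon-1}\cdot2N^{\varepsilon-1}+2N^{-r}.$$

This gives (b).

For (c), the states of mass at least $1/(2N)$ carry at least half of $\pi$. By (a), there are at least $N^{1-\varepsilon}/4$ of them. Apply (iv) to this set, and note that a successor of $p$ has mass at least $\pi(p)/k$.

For (d), rescale so that $\mu=\mu_+-\mu_-$, where $\mu_\pm$ are probability distributions with disjoint supports. Then $\|\mu\|_2\ge N^{-1/2}$. Draw $p_i\sim\mu_+$ and $p_i'\sim\mu_-$ independently for $i\le r$. For $f:Q\to[-1,1]$,

$$\mathbf E_x\Big(\sum_p\mu(p)f(px)\Big)^r=\mathbf E\prod_{i=1}^r\big(f(p_ix)-f(p_i'x)\big).\tag{8}$$

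Call $i$ *clean* if $p_ix$ and $p_i'x$ each occur only once among the $2r$ endpoints. On endpoint tuples with a clean index, exchanging the first clean pair is an involution that negates the product. By (i), these tuples contribute $O(N^{2r}N^{-3r})$ to (8). Words that are not narrow contribute another $O(N^{-r})$ on the remaining tuples.

Fix a narrow word, and let $v$ be the image of $\mu_++\mu_-$ under it. Then $\|v\|_2\le2$, and Cauchy–Schwarz gives $\|v\|_2^2\le N^\varepsilon\|\mu\|_2^2$. Any specified $j\ge2$ endpoints coincide with probability at most $\sum_zv(z)^j\le\|v\|_2^j$.

If no index is clean, at least $r$ endpoints lie in coincidence classes of size at least two. Summing over the boundedly many partitions of the endpoints, this has probability $O(\|v\|_2^r)$. Thus (8) is $O((N^{\varepsilon/2}\|\mu\|_2)^r)$.

Bounding the maximum in (d) by the $\ell_r$ norm over $j$ gives $O(N^{1/r+\varepsilon/2}\|\mu\|_2)$. Since $1/r\le\varepsilon/4$, the claim follows. ■

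We now fix $\varepsilon\le1/100$ so that $(C_2+3)\varepsilon\le\alpha/4$.

## 6. Only Near-Copies Can Track a Random Automaton

Let $D$ be a good table on $Q$. Let $D'$ be any accessible table, on a set $Q'$ of at most $n$ states. Write $M$ for the transition matrix of the chain $(p,q)\mapsto(p\sigma,q\sigma)$ on $Q\times Q'$, where $\sigma$ is a uniform letter. Signed measures are row vectors, and $e_{p,q}$ denotes a point mass.

Put $\theta=\lceil N^{\alpha/2}\rceil$. We say that $D'$ *tracks* $D$ if

$$\|(e_{p,q}-e_{p',q})M^{\theta+\tau}\|_1>1\qquad\text{for some }p,p'\in Q_0,\ q\in Q'.$$

**Lemma 7** *Up to isomorphism, at most $\exp(n^{1-\varepsilon})$ accessible tables with at most $n$ states track $D$. Each has at least $n-O(n^{1-3\varepsilon})$ states.*

**Proof** For a signed measure $Z$ on $Q\times Q'$, let $\bar Z(p,q)=N^{-1}\sum_{p'}Z(p',q)$. We first note that

$$\|(Z-\bar Z)M^\tau\|_1\le N^\varepsilon\sum_q\|Z(\cdot,q)\|_2.\tag{9}$$

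Indeed, test against a function $F:Q\times Q'\to[-1,1]$ and apply Lemma 6(d) to each column of $Z-\bar Z$. The function $F(\cdot,qx)$ ranges over at most $N$ possibilities, and centering a column does not increase its $\ell_2$ norm.

Suppose that $p,p',q$ witness tracking. Define

$$X_j=(e_{p,q}-e_{p',q})M^j,\qquad\lambda_j=\tfrac12(e_{p,q}+e_{p',q})M^j,\qquad\lambda=\frac1\theta\sum_{j=0}^{\theta-1}\lambda_j.$$

From here on, $p,p',q$ are again variables. Let $\lambda'$ be the second marginal of $\lambda$, and set

$$H=\{(p,q):\lambda(p,q)>N^{-1/3}\lambda'(q)\},\qquad Y=\lambda\mathbb 1_{H^c}.$$

Then $H\subseteq Q_0\times Q'$, and each column of $H$ has at most $N^{1/3}$ elements. Moreover,

$$\sum_q\|Y(\cdot,q)\|_2\le N^{-1/6}.\tag{10}$$

Put $\eta=\tau/\theta$, so that $N^{-1/20}\le\eta\le N^{-\alpha/4}$.

*Step 1: $H$ has substantial mass.* For $j<\theta$, write $X_j=Z+Z'$, where $Z$ and $Z'$ are its restrictions to $H$ and $H^c$. All column sums of $X_j$ vanish, so $X_j=(Z-\bar Z)+(Z'-\bar Z')$. Also, $|Z|\le2\lambda_j\mathbb 1_H$ and $|Z'|\le2\theta Y$. Since $M$ does not increase $\ell_1$ norms, (9) and (10) give

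$$1<\|X_jM^\tau\|_1\le4\lambda_j(H)+2\theta N^{\varepsilon-1/6}=4\lambda_j(H)+o(1).$$

Averaging over $j$ yields $\lambda(H)\ge1/5$. Let $\rho$ be $\lambda$ conditioned on $H$.

*Step 2: $\rho$ is nearly stationary.* Let $i\in\{\tau,\tau+1\}$. For a narrow word $x$ of length $i$ and a fixed $q$, at most $N^{1/3+\varepsilon}$ states $p$ satisfy $(px,qx)\in H$. The columns of $\bar Y$ are constant, so

$$(\bar YM^i)(H)\le N^{\varepsilon-2/3}+N^{-r}.$$

With (9) and (10), this gives $(YM^i)(H)=O(\eta)$. Telescoping gives $\|\lambda M^i-\lambda\|_1\le2i/\theta=O(\eta)$.

On $H$ we have the identity

$$\lambda(H)\,(\rho M^i-\rho)=(\lambda M^i-\lambda)-YM^i.$$

Off $H$, the measure $\rho M^i-\rho$ is nonnegative, and its total mass on $Q\times Q'$ is zero. Hence $\|\rho M^i-\rho\|_1=O(\eta)$ for both values of $i$. Comparing the two values gives

$$\|\rho M^\tau-\rho\|_1=O(\eta),\qquad\|\rho M-\rho\|_1=O(\eta).\tag{11}$$

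By Lemma 6(a), the first marginal of $\rho$ is within $O(\eta)$ of $\pi$.

*Step 3: under $\rho$, the second coordinate nearly determines the first.* We use conditionally independent copies, a device from the theory of joinings initiated by Furstenberg (1967). Draw $q$ from the second marginal of $\rho$. Then draw $p,p'$ independently from $\rho(\cdot\mid q)$, and an independent uniform word $x$ of length $\tau$.

By (11), both $(px,qx)$ and $(p'x,qx)$ lie in $H$ with probability $1-O(\eta)$. At most $N^{5/3}$ ordered pairs of states share a column of $H$. Lemma 6(b) therefore gives

$$\mathbf P\{px\ne p'x\}\le O(\eta)+5N^{2\varepsilon-1/3}=O(\eta).$$

The state $p$ is sticky with probability at most $2N^{\varepsilon-1/4}+O(\eta)$. It follows that

$$\mathbf P\{p\ne p'\}\le4\,\mathbf P\{px\ne p'x\}+\mathbf P\{p\text{ is sticky}\}=O(\eta).$$

Let $f(q)\in Q_0$ maximize $\rho(\cdot,q)$. Then $\mathbf P\{p=f(q)\}\ge\mathbf P\{p=p'\}=1-O(\eta)$.

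*Step 4: $f$ is nearly an isomorphism.* Let

$$V=\{q\in Q':f(q\sigma)=f(q)\sigma\text{ for all }\sigma\in\Sigma\}.$$

From $(f(q),q)$ with $q\notin V$, the chain leaves the graph of $f$ in one step with probability at least $1/k$. By (11) and Step 3, $\rho$ therefore gives mass $1-O(\eta)$ to the part of that graph above $V$. Hence $\pi(f(V))\ge1-O(\eta)$.

Among the states counted in Lemma 6(c), the set $f(V)$ can miss only $O(\eta N^{1+C_2\varepsilon})=O(N^{1-3\varepsilon})$. Choose $V'\subseteq V$ that $f$ maps bijectively onto $f(V)$. Then

$$n\ge|Q'|\ge|V'|\ge n-O(N^{1-3\varepsilon}).$$

Extend $f|_{V'}$ to an injection of $Q'$ into $Q_0$, and use it to rename the states of $D'$. The two tables now agree in every cell $(q,\sigma)$ with $q,q\sigma\in V'$.

There are $O(N^{1-3\varepsilon})$ cells with $q\notin V'$. If $q\in V'$ but $q\sigma\notin V'$, then $f(q)\sigma\in f(Q'\setminus V')$. Every single letter is narrow in $D$, because by (ii) it is a prefix of a narrow word. There are thus only $O(N^{1-2\varepsilon})$ cells of this second kind.

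To specify $D'$, it suffices to list the omitted states of $Q_0$, the initial state, and the exceptional cells with their values. The number of possibilities is $\exp(O(N^{1-2\varepsilon}\ln N))\le\exp(n^{1-\varepsilon})$. ■

## 7. Margin Bounds

Put $J=\lceil kn\log_2n\rceil$, and let $t$ be the least multiple of $\tau$ with $t\ge J(\theta+\tau)$. Then $t+1\le n^{1+\alpha}$. In this section $x$ is uniform in $\Sigma^t$. For a DFA $A$, define the influence of the first letter by

$$\psi_A(x)=\tfrac12\big(\chi_A(ax)-\chi_A(bx)\big)\in\{0,\pm1\},\qquad I_A=\mathbf E_x|\psi_A(x)|.$$

Call an accessible $n$-state DFA *typical* if its table is good and $I_A\ge\exp(-n^{2/3})$. For each good accessible table we fix a good extension to $Q$.

**Lemma 8** *Almost all accessible $n$-state DFAs are typical. If $A$ is typical, and $B$ has at most $n$ states and an accessible table that does not track the table of $A$, then*

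$$|\mathbf E_x\psi_A(x)\psi_B(x)|\le n^{-kn}.\tag{12}$$

**Proof** By (7), for the first assertion we may fix a good table and draw the accepting set at random. Let $u_j$ be the probability that the runs from $1a$ and $1b$ are still apart after a common uniform word of length $j\tau$. Then $u_0=1$ and $u_1\ge1/4$ by (iii).

By (ii), a uniform word of length $\tau$ merges at most $2N^{1+\varepsilon}$ ordered pairs in expectation. Together with Lemma 6(b), this gives

$$u_{j+1}-u_{j+2}\le u_j\cdot5N^{2\varepsilon-2}\cdot2N^{1+\varepsilon}\le\tfrac14N^{-1/2}u_j.$$

By induction, $u_j\le4u_{j+1}$ and $u_{j+2}\ge(1-N^{-1/2})u_{j+1}$ for all $j\ge0$. Since $t\le n^{1.1}$, we get $u_{t/\tau}\ge\exp(-O(n^{0.6}))$.

Condition on the runs being apart at time $t$. By Lemma 6(b) and $u_j\le4u_{j+1}$, each ordered final pair has conditional probability at most $20N^{2\varepsilon-2}$. For distinct unordered pairs, the events that a random accepting set separates the pair are pairwise independent, each with probability $1/2$. By Chebyshev's inequality, almost all accepting sets give $I_A\ge u_{t/\tau}/4\ge\exp(-n^{2/3})$.

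For (12), let $X$ be a signed measure on $Q_0\times Q'$ with zero column sums. It is a nonnegative combination of measures $e_{p,q}-e_{p',q}$, with coefficients summing to $\|X\|_1/2$. In the absence of tracking, it follows that

$$\|XM^{\theta+\tau}\|_1\le\|X\|_1/2.$$

The matrix $M$ preserves both the support condition and the vanishing of the column sums. Iterating, we obtain $\|(e_{1a,q}-e_{1b,q})M^t\|_1\le2^{1-J}$ for every $q$. Test this measure against the product of the state labels of $A$ and $B$. This yields $|\mathbf E_x\psi_A(x)\chi_B(\sigma x)|\le2^{-J}$ for $\sigma\in\{a,b\}$, and (12) follows. ■

For typical $A$, define a distribution $P_A$ as follows. Draw $x$ uniformly subject to $\psi_A(x)\ne0$, and output $ax$ or $bx$ with equal probability. For any map $\phi$ into a Hilbert space,

$$\mathbf E_{P_A}[\chi_A\phi]=I_A^{-1}\,\mathbf E_x[\psi_A(x)\Delta(x)],\qquad\Delta(x)=\tfrac12(\phi(ax)-\phi(bx)).\tag{13}$$

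Let $U$ be the uniform distribution on $\{a,b\}\Sigma^t$. The next step is a spectral bound of the kind introduced by Forster (2002).

**Lemma 9** *Suppose that $\mathbf E_U\|\phi\|^2\le1$. If $\mathcal F$ is a family of typical DFAs with pairwise nonisomorphic tables, then*

$$\sum_{A\in\mathcal F}\|\mathbf E_{P_A}[\chi_A\phi]\|^2\le\exp(2n^{1-\varepsilon}).$$

**Proof** Consider the Gram matrix $\Gamma=(\mathbf E_x\psi_A\psi_B)_{A,B\in\mathcal F}$. Its entries are at most $1$ in absolute value, and $|\mathcal F|\le n^{kn}$. By Lemmas 7 and 8, its absolute row sums are at most $\exp(n^{1-\varepsilon})+1$. The same bound holds for its operator norm.

For a real function $f$ we have $\sum_A(\mathbf E_x\psi_Af)^2\le\|\Gamma\|\,\mathbf E_xf^2$. Apply this to each coordinate of $\Delta$, and note that $\mathbf E_x\|\Delta\|^2\le1$. The lemma follows from (13) and $I_A^{-2}\le\exp(2n^{2/3})$. ■

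**Proof** [of Theorem 3(b) and (c)] Take $\kappa=\varepsilon/2$. As noted in Section 2, it suffices to prove both statements for almost all accessible DFAs.

For (b), let $\phi$ be an embedding for $K$. Call a table *exceptional* if some typical DFA $A$ with this table satisfies

$$\|\mathbf E_{P_A}[\chi_A\phi]\|^2>\exp(n^{1-\kappa})/\Lambda_n.$$

Choose one such DFA for each exceptional table and apply Lemma 9. The number of exceptional tables is at most $\Lambda_n\exp(2n^{1-\varepsilon}-n^{1-\kappa})=o(a_n)$. By Lemma 8, almost every accessible DFA is therefore typical and satisfies

$$\|\mathbf E_{P_A}[\chi_A\phi]\|^2\le\exp(n^{1-\kappa})/\Lambda_n.\tag{14}$$

Now apply (1), observing that $P_A$ is supported on strings of length $t+1\le n^{1+\alpha}$.

For (c), let $A$ be typical, let $j\le n$, and let $\phi$ be the embedding of $\bar K_j$. By (13),

$$\|\mathbf E_{P_A}[\chi_A\phi]\|^2=\mathbf E_{B\in\mathcal C_j}\left(\frac{\mathbf E_x\psi_A\psi_B}{2I_A}\right)^2.$$

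The squared quantity is at most $1$. By (12), the automata whose accessible tables do not track that of $A$ contribute at most $n^{-2kn}\exp(2n^{2/3})$.

By Lemma 7, there are at most $\exp(n^{1-\varepsilon})$ tracking tables, each with $n'\ge n-O(n^{1-3\varepsilon})$ states. Each occurs as the accessible part of $B$ with probability at most

$$\max_{n'\le i\le n}p(i,n')\le n!\,(n')^{-kn'}\le e^{-n}n^{-(k-1)n}\exp\big(O(n^{1-3\varepsilon}\ln n)\big).$$

Adding the two contributions and applying (1) gives

$$R_{\bar K_j}(L)\ge e^nn^{(k-1)n}\exp(-n^{1-\kappa})\qquad\text{for all }j\le n,$$

where $L$ is the language of $A$. Since $n_0\le n$, this proves (c). ■

**Remark 10** *Kontorovich and Nadler ask about a DFA drawn uniformly from all DFAs on a given state set. Conditioned on having $n$ accessible states, its accessible part is a uniform accessible DFA. The proofs above apply directly to that distribution. They show that its rate under $K_*$ is $\Lambda_n\exp(\pm O(n^{1-\kappa}))$ with high probability, and that no other kernel does better beyond this precision.*

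## 8. Inherent Limitations

A small intrinsic margin might be harmless if sample margins were much larger, or if a kernel algorithm could succeed without a margin. The next result excludes the first possibility, and excludes the second for square loss. Its second part uses a dimension argument of the kind studied by Kamath et al. (2020).

**Corollary 11** *Fix a kernel $K$. The following hold for almost all languages of size $n$, where $A$ denotes the minimal DFA.*

*(a) If $K$ is normalized, the margin $\hat\gamma$ of a sample of size $m$ from $P_A$ satisfies*

$$\mathbf E\hat\gamma^2\le\frac1m+\frac{\exp(n^{1-\kappa})}{\Lambda_n}.$$

*(b) Let $P'=(P_A+U)/2$ and $m\le\Lambda_n\exp(-n^{1-\kappa})$. With probability $1-o(1)$ over $z_1,\dots,z_m\sim P'$, every function $f=\sum_ic_iK(z_i,\cdot)$ has $\mathbf E_{P'}(f-\chi_A)^2>1/4$.*

**Proof** The sample margin is $\hat\gamma=\max_{\|w\|\le1}\min_i\chi_A(z_i)\langle w,\phi(z_i)\rangle$. It lies between $0$ and $\|m^{-1}\sum_i\chi_A(z_i)\phi(z_i)\|$. Expanding the square and using (14) proves (a).

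For (b), let $A$ be typical, so that $P'\le\exp(n^{2/3})U$. Generate the sample by rejection sampling from a stream of independent draws from $U$, using the same stream for every $A$. By Markov's inequality, the first $m'=\lceil nm\exp(n^{2/3})\rceil$ draws suffice with probability at least $1-1/n$. Let $\mathcal V\subseteq L^2(U)$ be the span of the functions $K(z,\cdot)$ at those draws. This space does not depend on $A$.

Suppose that $f\in\mathcal V$ has loss at most $1/4$. Its loss under each of $U$ and $P_A$ is then at most $1/2$. Hence $\|f\|_{L^2(U)}\le2$ and $\mathbf E_{P_A}[\chi_Af]\ge1/4$. Let $\phi'$ list an orthonormal basis of $\mathcal V$, divided by $\sqrt{m'}$. Then

$$\mathbf E_U\|\phi'\|^2\le1,\qquad\|\mathbf E_{P_A}[\chi_A\phi']\|^2\ge\frac1{64m'}.$$

By Lemma 9, for each stream at most $64m'\exp(2n^{1-\varepsilon})=o(a_n)$ tables admit such an $A$ and $f$. Averaging over the stream and applying Markov's inequality over $A$ completes the proof. ■

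In this sense, a kernel needs about as many examples as there are tables to search. These limitations do not extend to arbitrary learners. For instance, once $m$ exceeds a large multiple of $n^3\Lambda_n$, the automata drawn in Theorem 1 include the target's accessible table with probability at least $1-\delta$. Within the same time bound, one can test each drawn table for a consistent accepting set and keep the smallest accessible one that passes. The standard Occam bound (Blumer et al., 1987) then gives error $O((n\log n+\ln(2/\delta))/m)$.

The margin bound also covers languages whose tables are too large to be found in this way. The separators in Section 4 compute $\chi_L$ exactly, so they can be added. A majority vote of an odd number $v$ of languages of size at most $n$ thus has $R_*=O(v^2n^4\Lambda_n)$, however large its minimal DFA may be.

## 9. Discussion

We have removed the sample-size conditions from the universal kernel learning theorem and lowered its rate exponentially for almost all regular languages. The resulting rate is optimal among all kernels up to a factor $\exp(O(n^{1-\kappa}))$. The following questions remain open.

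1. Can the factor $\exp(n^{1-\kappa})$ in Theorem 3(b) be replaced by a polynomial? Our proof loses it on rarely visited states and on the merging of runs, and a kernel might be able to exploit both.

2. Does Theorem 3(b) hold on strings of length $O(n\log n)$? Length of order $n\log n$ is necessary, since the kernel $\mathbb 1_{\{x=y\}}$ has rate $O(k^\ell)$ on strings of length at most $\ell$.

3. Does Corollary 11(b) hold with classification error in place of square loss?
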